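\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\PD}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

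\title{Acceleration Without Curvature Bounds:\\ Tangent Subspace Descent on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We accelerate randomized tangent subspace descent (TSD), the Riemannian form of coordinate descent, answering a question of Gutman and Ho-Nguyen. On every Hadamard manifold, with no lower bound on the curvature, one extra directional derivative per iteration gives an $O(1/T^2)$ rate for smooth geodesically convex functions. The geometry enters only through Dudley's entropy integral of a set containing a minimizer. On hyperbolic space and on positive definite matrices, no randomized algorithm can improve the coefficient of $1/T^2$ by more than logarithmic factors. The general method is efficient only in its use of the oracle, but on $N\times N$ positive definite matrices we attain the same rate, up to logarithms, in polynomial time. There, accelerated TSD needs fewer partial derivatives than every method based on full gradients, by a factor $N^{1/4-o(1)}$. In particular, it accelerates in a regime where curvature prevents full-gradient methods from accelerating.
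\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized coordinate descent minimizes a smooth convex function $f:\R^n\to\R$ using one partial derivative per iteration. If $S$ is the sum of the coordinate smoothness constants and $R$ is the radius of the problem, its error after $T$ iterations is $O(SR^2/T)$. Momentum improves this to
\begin{equation}\label{eq:euclid}
O\left(S\,nR^2/T^2\right)
\end{equation}
\cite{Nes12,LS13}, with further refinements for unequal constants \cite{AQRY16}.

Gutman and Ho-Nguyen \cite{GH} carried coordinate descent over to the problem
\[
f^*=\min_{x\in M}f(x),
\]
where $M$ is an $n$-dimensional Riemannian manifold. Their \emph{tangent subspace descent} (TSD) takes steps
\[
x^+=\Exp_x\left(-\eta P\nabla f(x)\right),
\]
where a subspace selection rule supplies the orthogonal projection $P$ on $T_xM$. They proved an $O(1/T)$ rate for geodesically convex (g-convex) objectives and asked whether it can be accelerated.

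Curvature makes this question delicate. If the sectional curvatures lie in $[-\kappa^2,0]$, the best published bounds for accelerated \emph{full-gradient} methods are of order $\sqrt{\zeta LR^2/\epsilon}$ gradients, up to logarithms, where $L$ is the smoothness constant and $\zeta\asymp1+\kappa R$ \cite{KY22,CB23}. Some dependence on $\zeta$ is unavoidable \cite{HM21,CB22}. It is natural to expect an accelerated TSD to inherit this penalty.

We show that it need not. The factor $nR^2$ in \eqref{eq:euclid} is the square of Dudley's entropy integral of a Euclidean ball, and in that form the bound holds on every Hadamard manifold. Entropy is controlled by volume growth, which depends on an average of the sectional curvatures. This average can be far smaller than the worst one. Observing one random direction at a time therefore offers an advantage that comes from the geometry itself.

\subsection{Contributions and Related Work}

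We measure cost in directional derivatives, so that a full gradient costs $n$. Our results are the following.
\begin{itemize}
\item Theorem \ref{thm:general} accelerates every randomized selection rule whose expected decrease is at least $\|\nabla f\|^2/(2S)$. If a compact set $\Omega$ with entropy integral $\cD(\Omega)$ contains a minimizer, then
\[
\E f(x_T)-f^*\le 258\,S\,\cD(\Omega)^2/T^2 .
\]
We assume neither a lower curvature bound nor boundedness of the iterates. For a ball of radius $R$ we have $\cD^2=O(\bar nR^2)$, where $\bar n=n+hR$ and $h$ bounds the exponential rate of volume growth. Thus \eqref{eq:euclid} holds with $\bar n$ in place of $n$.

\item Theorem \ref{thm:lower} is a lower bound for randomized algorithms with exact oracles. It shows that the coefficient of $1/T^2$ is optimal up to logarithms on hyperbolic space $\HH^n$ for $R\ge1$, and on the manifold $\PD_N$ of positive definite matrices for $R\ge\sqrt N$. The two bounds meet when $T$ is about $\bar n$. We do not claim tightness at each larger $T$.

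\item The method of Theorem \ref{thm:general} stores weights on an exponentially large net. On $\PD_N$, Theorem \ref{thm:pd} achieves the same rate, up to logarithms, with one momentum matrix and a few spectral computations per iteration. Its curvature penalty is $\bar n/n\asymp1+R/\sqrt N$, whereas $\zeta\asymp1+R$.

\item Theorem \ref{thm:separation} shows that full-gradient methods cannot match this. For $R\ge\sqrt N$ and accuracy of order $LR$ on $\PD_N$, they need $\widetilde\Omega(N^2R)$ partial derivatives, as many as unaccelerated gradient descent. Accelerated TSD needs $O(N^{7/4}R)$.
\end{itemize}

Riemannian coordinate methods have been developed further in \cite{HJM24,DR23,DR26}, with non-accelerated rates. For full gradients, Kim and Yang \cite{KY22} obtain acceleration assuming that the iterates stay in a given bounded set. The $\sqrt\zeta$ form of their bound is derived in \cite{CB23}, and \cite{MP23,MRCP23} remove the assumption at the price of larger powers of $\zeta$. Lower bounds by ball packing are due to Hamilton and Moitra \cite{HM21} for noisy oracles, and to Criscitiello and Boumal \cite{CB22,CB23} for deterministic algorithms with exact oracles. The bound of \cite{CB22} on $\PD_N$ loses a factor $N$. We keep their idea of perturbing distance-like functions centered on a packing, but replace the resisting oracle by a random perturbation fixed in advance. Tight bounds for Lipschitz objectives on hyperbolic space appeared recently in \cite{Cri26,Wu26}.

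Several ingredients come from elsewhere. We use the linear coupling view of acceleration \cite{AO17}, which was combined with random directions and non-Euclidean regularizers in \cite{DGG21}. Barycenters of exponential weights in metric spaces appear in \cite{Par21}, and chaining of experts in \cite{CL99}. Volume governs the cutting-plane method of \cite{Rus19}. Our spectral barrier is in the spirit of \cite{BSS12}, and the appendix uses sparse coverings \cite{ER62} and barycentric spanners \cite{AK08}.

\subsection{Outline}

Section \ref{sec:prelim} fixes notation and collects geometric facts. Section \ref{sec:general} presents the general accelerated method, followed by examples. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:pd} treats positive definite matrices, giving the polynomial-time method and the separation from full-gradient methods. Two technical lemmas are in Appendix \ref{sec:aux}.

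\section{Optimization on Hadamard Manifolds}\label{sec:prelim}

Throughout, $M$ is a Hadamard manifold (complete, simply connected, nonpositively curved) of dimension $n\ge2$, with a base point $o$. We write $B(x,r)$ for a closed ball and $\omega_n$ for the volume of the Euclidean unit ball. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\Log_y=\Exp_y^{-1}$ and $q_z=\frac12d(\cdot,z)^2$. We use three standard facts: $\Log_y:M\to T_yM$ is $1$-Lipschitz, $\nabla q_z(y)=-\Log_yz$, and $\Vol B(x,r)\ge\omega_nr^n$.

A differentiable $f$ is \emph{g-convex} if
\begin{equation}\label{eq:convex}
f(z)\ge f(y)+\ip{\nabla f(y)}{\Log_yz}\qquad\text{for all }y,z\in M.
\end{equation}
It is \emph{$L$-smooth} if its gradient is $L$-Lipschitz up to parallel transport. Let $\cF(R,L)$ be the class of g-convex $L$-smooth functions on $M$ with a minimizer in $B(o,R)$. A \emph{query} at $(x,v)\in TM$ returns $f(x)$ and $\ip{\nabla f(x)}{v}$. Our algorithms use only the second number.

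\paragraph{Random lines.} For $g\in T_yM$ and $v$ uniform on the unit sphere of $T_yM$, put $\hat g=n\ip gv v$. Let $e=g/\|g\|$. Since $\E\ip ev^2=1/n$ and $\E\ip ev^4=3/(n(n+2))$, we can write
\begin{equation}\label{eq:split}
\hat g=\|g\|(\alpha e+\beta\xi),\qquad \E\alpha=1,\quad\E\alpha^2\le3,\quad\E\beta^2\le n-1,
\end{equation}
where $\xi$ is uniform on the unit sphere of $e^\perp$ and independent of $(\alpha,\beta)$. In particular $\E\hat g=g$.

\paragraph{Entropy.} For a compact $\Omega\subset M$ with at least two points, let $H(\rho)$ be the logarithm of the largest number of points of $\Omega$ at pairwise distances at least $\rho$. Dudley's entropy integral is
\[
\cD(\Omega)=\int_0^{\diam\Omega}\sqrt{H(\rho)}\,d\rho .
\]
It is finite, and it is at least $\sqrt{\log2}\,\diam\Omega$.

\begin{lemma}\label{lem:ball}
Suppose $\Delta q_z\le n+h\,d(\cdot,z)$ for all $z\in M$, and let $\bar n=n+hR$. Then $\Vol B(z,r)\le\omega_nr^ne^{hr}$ for all $z$ and $r$, and $\cD(B(o,R))^2\le C\bar nR^2$.
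\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
In polar coordinates at $z$, the logarithmic radial derivative of the volume density is $\Delta d(\cdot,z)=(\Delta q_z-1)/r\le(n-1)/r+h$. This gives the volume bound. Comparing volumes yields $H(\rho)\le n\log(1+2R/\rho)+2hR$ for $\rho\le2R$, and we integrate.
\end{proof}

If $\mathrm{Ric}\ge-(n-1)\kappa^2$, Laplacian comparison allows $h=(n-1)\kappa$. On $\HH^n$, of curvature $-1$, we take $h=n-1$.

\paragraph{Positive definite matrices.} Let $N\ge2$ and give $\PD_N$ the metric $\Tr(X^{-1}UX^{-1}V)$. Here $n=N(N+1)/2$, $o=I$, and the curvature lies in $[-\frac12,0]$; see \cite{Bha07} for background. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For $v$ uniform on the unit sphere of symmetric matrices, the standard bound for Gaussian symmetric matrices gives
\begin{equation}\label{eq:goe}
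\E\|v\|_\op^2\le C/N .
\end{equation}

A \emph{frame} at $X$ is a matrix $B$ with $X=BB^\top$. It identifies the tangent vector $BVB^\top$ isometrically with the symmetric matrix $V$. The frames $Be^{sV/2}$ move along the geodesic with velocity $V$ and realize parallel transport. In the frame $B$, the vector $\Log_XZ$ is $w=\log(B^{-1}ZB^{-\top})$. Differentiating the matrix logarithm along the moving frames gives
\begin{equation}\label{eq:ode}
\dot w=-Q(w)V,\qquad (Q(w)V)_{ij}=\phi(w_i-w_j)V_{ij},\qquad\phi(s)=\tfrac s2\coth\tfrac s2,
\end{equation}
where entries are taken in an eigenbasis of $w$, with eigenvalues $w_i$. Thus $Q(w)$ is the Hessian of $q_Z$. The function $\phi$ is even, convex and $\frac12$-Lipschitz, and $1\le\phi(s)\le1+|s|/2$. Hence $Q(w)$ has eigenvalues in $[1,1+\|w\|]$, and
\begin{equation}\label{eq:Q}
\|Q(w)V\|\le\|V\|+\tfrac12\|wV-Vw\|\le(\sqrt N+\|w\|)\,\|V\|_\op .
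\end{equation}
Also $\Tr Q(w)\le n+\mathcal N(w)$, where $\mathcal N(w)=\frac12\sum_{i<j}|w_i-w_j|$. This is a seminorm, being a multiple of the nuclear norm of the map $U\mapsto wU-Uw$. Lemma \ref{lem:ball} therefore applies with
\[
h=\max_{\|w\|=1}\mathcal N(w)=\sqrt{(N^3-N)/12},\qquad\text{so}\qquad\bar n\asymp N^2+N^{3/2}R .
\]

\section{Accelerated Tangent Subspace Descent on General Hadamard Manifolds}\label{sec:general}

We need only one property of the TSD step that is to be accelerated.

\begin{assumption}[Sufficient Decrease]\label{ass:decrease}
The randomized step $y\mapsto\mathcal T(y)$ satisfies
\[
\E f(\mathcal T(y))\le f(y)-\frac1{2S}\|\nabla f(y)\|^2\qquad\text{for every }y\in M .
\]
\end{assumption}

\subsection{Momentum via Barycenters}

Accelerated methods maintain a second estimate of the minimizer. If this estimate is a point or a tangent vector, curvature distorts it whenever the base point moves. We maintain a probability distribution over candidate minimizers. Its weights are scalars and need no transport.

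Fix a horizon $T$ and a compact set $\Omega$ containing a minimizer. Let $J=1+\lceil\log_2T\rceil$, $\rho_j=2^{-j}\diam\Omega$ and $H_j=H(\rho_j)$. For $1\le j\le J$, let $Z_j\subset\Omega$ be a largest $\rho_j$-separated set, and let $Z_0$ be a single point of $\Omega$. Assign to each point of $Z_j$ a parent in $Z_{j-1}$ at distance at most $2\rho_j$. Each $z\in Z_J$ then has ancestors $z^{(j)}\in Z_j$, with $z^{(J)}=z$. For a distribution $\pi$ on $Z_J$, let $\pi^{(j)}$ be the law of $z^{(j)}$. Define
\[
G=\sum_{j=1}^J\rho_j\sqrt{H_j},\qquad\gamma_j=\frac{32SG\rho_j}{\sqrt{H_j}},\qquad
\mathcal R(\pi)=\sum_{j=1}^J\gamma_j\sum_{z\in Z_j}\pi^{(j)}(z)\log\pi^{(j)}(z).
\]
Note that $G\le2\cD(\Omega)$ and $-32SG^2\le\mathcal R\le0$.

\begin{algorithm}[h]
\caption{Accelerated Tangent Subspace Descent}\label{alg:general}
\KwData{$x_0\in M$, step $\mathcal T$, weights $a_t=t$ and $A_t=t(t+1)/2$, scores $\mathcal L_0=0\in\R^{Z_J}$}
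\For{$t=1,\dots,T$}{
$\pi_t:=\argmin_\pi\{\ip\pi{\mathcal L_{t-1}}+\mathcal R(\pi)\}$\;
$y_t:=\argmin_y\{A_{t-1}d(y,x_{t-1})^2+a_t\sum_z\pi_t(z)d(y,z)^2\}$\;
Query a uniformly random line at $y_t$ to form $\hat g_t$, where $g_t=\nabla f(y_t)$\;
$\mathcal L_t(z):=\mathcal L_{t-1}(z)+a_t\ip{\hat g_t}{\Log_{y_t}z}$ for $z\in Z_J$\;
$x_t:=\mathcal T(y_t)$\;
}
\end{algorithm}

\begin{theorem}[Accelerated Convergence]\label{thm:general}
Let $M$ be any Hadamard manifold. Suppose that $f$ is g-convex with a minimizer in $\Omega$, and that Assumption \ref{ass:decrease} holds. Then Algorithm \ref{alg:general} satisfies
\[
\E f(x_T)-f^*\le\frac{258\,S\,\cD(\Omega)^2}{T^2}.
\]
\end{theorem}

Although $\E\|\hat g\|^2=n\|g\|^2$, the next lemma shows that the weights do not feel the factor $n$.

\begin{lemma}\label{lem:mgf}
Let $\pi$ be a finitely supported distribution on vectors $u\in T_yM$ with $\|u\|\le r$, and let $\bar u$ be its mean. For every $g\in T_yM$ and $s>0$,
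\[
\E\log\sum_u\pi(u)e^{-s\ip{\hat g}{u-\bar u}}\le2s^2r^2\|g\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
We may take $\|g\|=1$. Use \eqref{eq:split} and condition on $(\alpha,\beta)$. The term $s\beta\ip\xi{\bar u}$ comes out of the logarithm and has mean zero. Jensen's inequality and the spherical bound $\E e^{\ip\xi x}\le e^{\|x\|^2/(2(n-1))}$ then bound the conditional expectation by
\[
\log\sum_u\pi(u)e^{-s\alpha\ip e{u-\bar u}}+\frac{s^2\beta^2r^2}{2(n-1)} .
\]
The first term is at most $s^2\alpha^2r^2/2$ by Hoeffding's lemma. Now average over $(\alpha,\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Choose $z^*\in Z_J$ within $\rho_J\le\cD(\Omega)/T$ of a minimizer. Put
\[
\Phi_t=\mathcal L_t(z^*)+\max_\pi\{-\ip\pi{\mathcal L_t}-\mathcal R(\pi)\}.
\]
Taking $\pi$ to be the point mass at $z^*$ shows that $\Phi_t\ge0$. Also $\Phi_0\le32SG^2$. Write $\E_t$ for expectation given the first $t-1$ iterations, which determine $\pi_t$ and $y_t$. Let $m_t=\sum_z\pi_t(z)\Log_{y_t}z$.

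We first bound the change in $\Phi_t$. The entropy at level $J$ forces $\pi_t$ to have full support. By first-order optimality, with $\ell=\mathcal L_t-\mathcal L_{t-1}$,
\[
\Phi_t-\Phi_{t-1}=\ell(z^*)-\ip{\pi_t}\ell+\max_\pi\Big\{-\ip{\pi-\pi_t}\ell-\sum_j\gamma_j\mathrm{KL}\big(\pi^{(j)}\,\|\,\pi_t^{(j)}\big)\Big\}.
\]
Up to a constant, $\ell=\sum_j\ell_j$, where
\[
\ell_j(z)=a_t\ip{\hat g_t}{\Log_{y_t}z^{(j)}-\Log_{y_t}z^{(j-1)}}
\]
depends only on $z^{(j)}$. Maximizing each level separately with the Gibbs variational formula bounds the maximum by
\[
\sum_j\gamma_j\log\sum_z\pi_t(z)\exp\big(-(\ell_j(z)-\ip{\pi_t}{\ell_j})/\gamma_j\big).
\]
Since $\Log_{y_t}$ is $1$-Lipschitz, Lemma \ref{lem:mgf} applies at level $j$ with $r=2\rho_j$, wherever $y_t$ lies. As $\sum_j8\rho_j^2/\gamma_j=1/(4S)$, we obtain
\begin{equation}\label{eq:dual}
\E_t\Phi_t\le\Phi_{t-1}-a_t\ip{g_t}{m_t-\Log_{y_t}z^*}+\frac{a_t^2}{4S}\|g_t\|^2 .
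\end{equation}

Next, the optimality condition for $y_t$ is $A_{t-1}\Log_{y_t}x_{t-1}+a_tm_t=0$. Apply \eqref{eq:convex} at $y_t$ to $x_{t-1}$ and to $z^*$, with weights $A_{t-1}$ and $a_t$, and then use Assumption \ref{ass:decrease}. This gives
\begin{equation}\label{eq:primal}
A_t\E_t[f(x_t)-f(z^*)]\le A_{t-1}[f(x_{t-1})-f(z^*)]+a_t\ip{g_t}{m_t-\Log_{y_t}z^*}-\frac{A_t}{2S}\|g_t\|^2 .
\end{equation}
Add \eqref{eq:dual} and \eqref{eq:primal}, use $a_t^2\le2A_t$, and sum over $t$. We find $A_T\E[f(x_T)-f(z^*)]\le32SG^2$, so
\[
\E f(x_T)-f(z^*)\le256\,S\,\cD(\Omega)^2/T^2 .
\]
Finally, Assumption \ref{ass:decrease} gives $\|\nabla f(z^*)\|^2\le2S(f(z^*)-f^*)$, while \eqref{eq:convex} gives $f(z^*)-f^*\le\rho_J\|\nabla f(z^*)\|$. Hence $f(z^*)-f^*\le2S\rho_J^2$, which completes the proof.
\end{proof}

\subsection{Examples}

\begin{example}[Selection Rules]\label{ex:rules}
Suppose $f$ is $L$-smooth and the rule satisfies the randomized norm condition of \cite{GH}, namely $\E\|Pv\|^2\ge\nu^2\|v\|^2$. Then TSD with stepsize $1/L$ satisfies Assumption \ref{ass:decrease} with $S=L/\nu^2$. A uniformly random line gives $S=nL$. Alternatively, take an orthogonal decomposition of each tangent space with block smoothness constants $L_1,\dots,L_m$. Choosing block $k$ with probability proportional to $L_k$, and stepsize $1/L_k$, gives $S=\sum_kL_k$. The step $\mathcal T$ may also use a retraction or a line search, provided the decrease holds.
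\end{example}

\begin{example}[Ricci Curvature]
If $\mathrm{Ric}\ge-(n-1)\kappa^2$ and $\Omega=B(o,R)$, the rate is $O(SnR^2(1+\kappa R)/T^2)$. For $\kappa=0$ this is \eqref{eq:euclid}, with no logarithmic loss.
\end{example}

\begin{example}[Product Manifolds]
On $M_1\times\dots\times M_m$ the Laplacians add, so we may take $h^2=\sum_kh_k^2$. For a product of $m$ copies of a hyperbolic space this gives $\bar n/n\le1+R/\sqrt m$, although $\zeta\asymp1+R$.
\end{example}

\section{Necessity of the Entropy Term}\label{sec:lower}

We treat two cases together:
\[
M=\HH^n,\quad b=R\ge1;\qquad\text{or}\qquad M=\PD_N,\quad b=R/\sqrt N\ge1 .
\]
In both cases $\bar n\asymp nb$. Algorithms may be adaptive and randomized, and may query anywhere in $M$.

\begin{theorem}\label{thm:lower}
For every $L>0$ and every algorithm making at most $c\,\bar n/\log(nR)$ queries, there is $f\in\cF(R,L)$ on which its output $\hat x$ satisfies
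\[
f(\hat x)-f^*\ge cLR^2/b
\]
with probability greater than $1/2$. On $\HH^n$, the function $f$ is also $CL$-Lipschitz.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By scaling, it suffices to find a $Cb$-smooth, $CR$-Lipschitz instance with error at least $cR^2$.

\emph{Step 1: model functions.} For $z\in M$ and $w=\Log_xz$, define
\[
\begin{array}{lll}
\varrho_z(x)=R\sqrt{R^2+\|w\|^2},&\tilde d(x,z)=\|w\|&\text{on }\HH^n,\\[2pt]
\varrho_z(x)=b\Tr\sqrt{b^2I+w^2},&\tilde d(x,z)=\|w\|_*/\sqrt N&\text{on }\PD_N .
\end{array}
\]
In both cases $\tilde d$ is a metric (for $\PD_N$ see \cite[Section 6.4]{Bha07}), and $d/\sqrt n\le\tilde d\le d$. The minimum of $\varrho_z$ is $R^2$, attained at $z$. Using Jensen's inequality for the eigenvalues in the matrix case,
\begin{equation}\label{eq:sandwich}
R\sqrt{R^2+\tilde d(x,z)^2}\le\varrho_z(x)\le R^2+R\,\tilde d(x,z).
\end{equation}
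Subadditivity of $s\mapsto\sqrt{b^2+s}-b$ also gives $\varrho_z(x)\ge R^2+0.1$ whenever $d(x,z)\ge R/2$.

Let $\chi(s)=bs/\sqrt{b^2+s^2}$, so that $|\chi|\le b$ and $0<\chi'\le1$. On $\PD_N$, equation \eqref{eq:ode} shows that $\nabla\varrho_z=-\chi(w)$ and that the Hessian has eigenvalues
\[
\frac{\chi(w_i)-\chi(w_j)}{w_i-w_j}\,\phi(w_i-w_j),
\]
with the quotient read as $\chi'(w_i)$ when $w_i=w_j$. On $\HH^n$ the eigenvalues are $\chi'(\|w\|)$ and $\chi(\|w\|)\coth\|w\|$. So in both cases
\[
\|\nabla\varrho_z\|\le R,\qquad(1+\|w\|^2)^{-3/2}I\preceq\nabla^2\varrho_z\preceq(1+b)I .
\]
The third covariant derivative is bounded by a fixed polynomial in $n,R,\|w\|$. Indeed, $\varrho_z$ and $\nabla w=-\nabla^2q_z$ are functions of $w$ that commute with parallel transport. Their derivatives in $w$ are polynomially bounded, by Cauchy's formula for matrix functions, and the chain rule applies.

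\emph{Step 2: a packing.} In normal coordinates, the volume density at $v$ is a product of at most $n$ factors $\sinh(s)/s$. Their arguments sum to $\mathcal N(v)$, where we set $\mathcal N(v)=(n-1)\|v\|$ on $\HH^n$. We have $\frac12e^{s/2}\le\sinh(s)/s\le e^s$.

Let $v^*$ be a unit vector with $\mathcal N(v^*)=h$. On the Euclidean ball of radius $R/8$ about $3Rv^*/8$, the seminorm $\mathcal N$ is at least $hR/4$. Therefore
\[
\Vol B(o,R/2)\ge\omega_n(R/16)^ne^{hR/8}.
\]
A $\tilde d$-ball of radius $\rho$ has volume at most $\omega_n(C\rho)^ne^{Ch\rho}$. On $\HH^n$ this is Lemma \ref{lem:ball}. On $\PD_N$, we have $\mathcal N(v)\le N\|v\|_*/2$, and Urysohn's inequality with \eqref{eq:goe} bounds the Euclidean volume of $\{\|v\|_*\le\rho\sqrt N\}$ by $\omega_n(C\rho)^n$.

Take $\rho=c_0R$ with $c_0$ small, and let $Z\subset B(o,R/2)$ be a maximal $\rho$-separated set for $\tilde d$. Then $|Z|\ge8^ne^{hR/16}$. The sets $U_z=\{x:\tilde d(x,z)<\rho/2\}$ are disjoint. By \eqref{eq:sandwich}, there is an absolute $c_1\in(0,1)$ such that $\varrho_z\ge(1+c_1)R^2$ outside $U_z$.

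\emph{Step 3: the hard instance.} Let $\mathbf z$ be uniform on $Z$ and let $r=9R\sqrt n$. Apply Lemma \ref{lem:hide} with $p=(nR)^{C}$, for a large absolute exponent $C$. It provides a random smooth function $F$ such that $T\le p$ queries to $F$ in $B(o,r)$ carry at most $CT\log(nR)$ information about $\mathbf z$. On an event $\mathcal G$ of probability at least $7/8$, $F$ is within $1/p$ of $\varrho_{\mathbf z}$ in $C^2(B(o,r))$. For a large exponent, Step 1 shows that on $\mathcal G$ the function $F$ is g-convex on this ball, with $|F-\varrho_{\mathbf z}|\le c_1/100$.

Fix a smooth convex $\vartheta:\R\to\R$ with $\vartheta(s)=\max(s,0)$ for $|s|\ge1$. Let $\Psi=2\varrho_o-5R^2$, and define
\[
f=\Psi+R^2\vartheta\big((F-\Psi)/R^2\big)\ \text{ on }B(o,r),\qquad f=\Psi\ \text{ elsewhere}.
\]
Suppose $\mathcal G$ holds. By \eqref{eq:sandwich}, $\Psi\ge\varrho_{\mathbf z}+\frac32R^2$ wherever $\tilde d(x,o)\ge8R$. So the two formulas agree near the boundary of the ball, and $f$ is smooth. Its Hessian in the ball is
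\[
(1-\vartheta')\nabla^2\Psi+\vartheta'\nabla^2F+R^{-2}\vartheta''\,\nabla(F-\Psi)\otimes\nabla(F-\Psi).
\]
Hence $f$ is g-convex, $Cb$-smooth and $CR$-Lipschitz. Moreover $f\ge\varrho_{\mathbf z}-c_1/100$ everywhere, and $f(\mathbf z)=F(\mathbf z)\le R^2+c_1/100$ because $\Psi(\mathbf z)\le-2R^2$. It follows that $f$ has a minimizer within $R/2$ of $\mathbf z$, and thus in $B(o,R)$. It also follows that $f-f^*\ge c_1R^2/2$ outside $U_{\mathbf z}$.

\emph{Step 4: information.} Each query to $f$ can be answered using at most one query to $F$. If $T\le c\,\bar n/\log(nR)$, the information about $\mathbf z$ is at most $\frac16\log|Z|$. Since $|Z|\ge64$, Fano's inequality gives $\Pr[\hat x\in U_{\mathbf z}]\le1/3$. So, with probability at least $2/3-1/8>1/2$, the event $\mathcal G$ holds and $\hat x\notin U_{\mathbf z}$. By averaging, some fixed realization in $\mathcal G$ is the required instance.
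\end{proof}

Let $\mathcal E_T$ be the smallest worst-case expected error on $\cF(R,L)$ achievable with $T$ queries.

\begin{corollary}[The Optimal Coefficient]\label{cor:optimal}
In the two cases above,
\[
\frac{c\,nL\,\bar nR^2}{\log^2(nR)}\le\sup_{T\ge0}\,(T+1)^2\mathcal E_T\le C\,nL\,\bar nR^2 .
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
For the upper bound, use Theorem \ref{thm:general} with random lines, so that $S=nL$ and each iteration makes two queries, together with Lemma \ref{lem:ball}. For $T\le1$, output $o$. For the lower bound, take $T=\lfloor c\,\bar n/\log(nR)\rfloor$ in Theorem \ref{thm:lower} and use $\bar n/b\asymp n$.
\end{proof}

\section{Accelerated Tangent Subspace Descent on Positive Definite Matrices}\label{sec:pd}

We now replace the weights of Algorithm \ref{alg:general} by a single matrix. The idea comes from \eqref{eq:Q}: transport distorts a momentum matrix in proportion to its \emph{operator} norm. A spectral barrier keeps that norm small while still allowing large velocities. The barrier is stiff in a few directions, but a random line feels only its Laplacian.

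\subsection{A Polynomial-Time Method}

Fix $R,L>0$ and $0<\epsilon\le LR^2$. Set
\[
\bar R=10R,\quad\Lambda=\sqrt N+\bar R,\quad\ell=250\log\frac{2NL\bar R^2}\epsilon,\quad\lambda=\frac{\ell\Lambda}{\bar R},\quad\Theta=9\ell N^{3/2}\Lambda,\quad S=4nL .
\]
Note that $\Theta\asymp\ell\bar n$. On symmetric matrices, define
\[
K_0(p)=-\frac{\bar R}{2\lambda\sqrt N}\log\det(I-\lambda^2p^2)\qquad\text{for }\|p\|_\op<1/\lambda .
\]
Let $\psi$ be its convex conjugate. It is finite and smooth, $\nabla\psi$ is the inverse of $\nabla K_0$, and
\begin{equation}\label{eq:psi}
\|\nabla\psi(u)\|_\op\le1/\lambda,\qquad0\le\psi(u)\le\|u\|_*/\lambda .
\end{equation}
Finally, let $K(p)=\max_{\|u\|\le\bar R}\{\ip pu-\psi(u)\}$.

\begin{lemma}\label{lem:kinetic}
For all symmetric $p,g$ and all $s\ge0$,
\[
\E K(p-s\hat g)\le K(p)-s\ip{\nabla K(p)}g+2\Theta s^2\|g\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:kinetic}]
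The function $\psi$ is strongly convex on the ball. So $K$ is convex with Lipschitz gradient, and $u=\nabla K(p)$ is the maximizer. Write $p=p_0+\nu u$, where $p_0=\nabla\psi(u)$, $\nu\ge0$ and $\nu(\bar R-\|u\|)=0$. Then $K(p+V)\le K_0(p_0+V)+\nu\bar R\|u\|$, with equality at $V=0$. Hence $\Delta K(p)\le\Delta K_0(p_0)$ at almost every $p$.

Let $M_\pm=(I\mp\lambda p_0)^{-1}$. Since $u=\frac{\bar R}{2\sqrt N}(M_+-M_-)$, each eigenvalue of $M_\pm$ is at most $1+2\sqrt N|u_i|/\bar R$, where $u_i$ is the corresponding eigenvalue of $u$. Thus $\Tr M_\pm\le3N$. The Hessian of $K_0$ at $p_0$ is $V\mapsto\frac{\lambda\bar R}{2\sqrt N}\sum_\pm M_\pm VM_\pm$, so
\[
\Delta K_0(p_0)\le\frac{\lambda\bar R}{2\sqrt N}\sum_\pm(\Tr M_\pm)^2\le\Theta .
\]

After mollifying, we may assume that $K$ is smooth and convex with $\Delta K\le\Theta$. Use \eqref{eq:split}. By the mean value inequality in $e^\perp$, averaging over $\xi$ adds at most $\Theta s^2\|g\|^2\beta^2/(2(n-1))$ to $K(p-s\alpha g)$. Since $\nabla^2K\preceq\Theta I$, Taylor's theorem gives
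\[
K(p-s\alpha g)\le K(p)-s\alpha\ip{\nabla K(p)}g+\Theta s^2\alpha^2\|g\|^2/2 .
\]
Averaging over $(\alpha,\beta)$ proves the claim.
\end{proof}

Let $C_1\ge1$ be the absolute constant in \eqref{eq:kick} below. Starting from $A_0=1/L$, define
\[
a_t=\min\Big\{\frac{A_{t-1}}{4C_1\Theta},\sqrt{\frac{A_{t-1}}{4C_1\Theta S}}\Big\},\quad A_t=A_{t-1}+a_t,\quad\eta_t=\min\Big\{a_t,\frac1S\Big\},\quad\tau_t=\frac{a_t-\eta_t}{A_{t-1}} .
\]
Let $T$ be the first index with $A_T\ge\bar R^2/\epsilon$.

\begin{algorithm}[h]
\caption{Accelerated Tangent Subspace Descent on $\PD_N$}\label{alg:pd}
\KwData{Frame $B_0=I$, momentum $p_0=0$}
\For{$t=1,\dots,T$}{
$u_t:=\argmax_{\|u\|\le\bar R}\{\ip{p_{t-1}}u-\psi(u)-\tau_t\|u\|^2/2\}$\;
$\bar B_t:=B_{t-1}e^{\tau_tu_t/2}$ and $y_t:=\bar B_t\bar B_t^\top$\;
Query a uniformly random line at $y_t$ to form $\hat g_t$ in the frame $\bar B_t$\;
$B_t:=\bar B_te^{-\eta_t\hat g_t/2}$ and $x_t:=B_tB_t^\top$\;
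$p_t:=\nabla\psi(u_t)-(a_t-\eta_t)\hat g_t$\;
}
\end{algorithm}

The move from $y_t$ to $x_t$ is a TSD step along a random line. By orthogonal invariance, $u_t$ shares its eigenvectors with $p_{t-1}$, and its eigenvalues are found by monotone scalar root finding. Apart from this and the query, an iteration takes a constant number of $N\times N$ eigendecompositions and matrix products. We treat these operations as exact.

\begin{theorem}\label{thm:pd}
For every $f\in\cF(R,L)$ on $\PD_N$, Algorithm \ref{alg:pd} satisfies $f(x_T)-f^*\le\epsilon$ with probability at least $3/4$. It makes
\[
T\le C\Big(\sqrt{\ell\,nL\,\bar nR^2/\epsilon}+\ell^2\bar n\Big)
\]
queries, where $\bar n\asymp N^2+N^{3/2}R$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:pd}]
Fix a minimizer $x^*\in B(I,R)$. Let $w_t$ and $\bar w_t$ represent $\Log_{x_t}x^*$ and $\Log_{y_t}x^*$ in the frames $B_t$ and $\bar B_t$. Put $\bar p_t=\nabla\psi(u_t)$ and
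\[
\Phi(p,w)=K(p)-\ip pw+\tfrac12\|w\|^2,\qquad\Phi_t=\Phi(p_t,w_t),\qquad\bar\Phi_t=\Phi(\bar p_t,\bar w_t).
\]
Let $\theta_t=a_t/A_{t-1}$, so that $\tau_t\le\theta_t\le\min\{1/4,1/\Lambda\}$.

Consider an iteration that starts with $\|w_{t-1}\|\le\bar R/2$, and drop the index $t$ where this is unambiguous. Then $\|\bar w\|\le3\bar R/4$. With $g=\nabla f(y_t)$, we have $\|\eta\hat g\|\le n\|g\|/S\le\|\bar w\|/4$. So $\|w\|\le\bar R$ along both geodesic segments of the iteration. By \eqref{eq:Q} and \eqref{eq:psi}, along both segments,
\begin{equation}\label{eq:harmless}
\|Q(w)V\|\le\Lambda\|V\|_\op\quad\text{for all }V,\qquad\|Q(w)\bar p\|\le\bar R/\ell .
\end{equation}

\emph{The momentum step.} Optimality of $u$ gives $p_{t-1}=\bar p+(\tau+\nu)u$, with $\nu\ge0$ and $\nu(\bar R-\|u\|)=0$. In particular $\nu\ip u{u-w_{t-1}}\ge0$. Since $\nabla K(\bar p)=u$, convexity of $K$ yields
\[
\Phi_{t-1}\ge\Phi(\bar p,w_{t-1})+\tau\ip u{u-w_{t-1}} .
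\]
By \eqref{eq:ode} and \eqref{eq:harmless}, $\ip{\bar p}{w_{t-1}-\bar w}\le\tau\bar R^2/\ell$. Since $Q(w)\preceq\Lambda I$, we also have
\[
\tfrac12\|\bar w\|^2\le\tfrac12\|w_{t-1}\|^2-\tau\ip u{w_{t-1}}+\tfrac12\Lambda\tau^2\|u\|^2 .
\]
Combining these three inequalities with $\Lambda\tau\le1$ gives
\begin{equation}\label{eq:drift}
\bar\Phi_t\le\Phi_{t-1}+\theta\bar R^2/\ell .
\end{equation}

\emph{The subspace step.} Let $w(s)$, $0\le s\le1$, follow the segment from $y_t$ to $x_t$. Then $w_t=\bar w+\eta\int_0^1Q(w(s))\hat g\,ds$. Set $W=\Lambda\|\hat g\|\|\hat g\|_\op$. By Cauchy--Schwarz and \eqref{eq:goe},
\[
\E_tW=\Lambda n^2\,\E\big[\ip gv^2\|v\|_\op\big]\le C\Lambda nN^{-1/2}\|g\|^2\le C\Theta\|g\|^2 .
\]
We have the three estimates
\begin{align*}
\tfrac12\|w_t\|^2&\le\tfrac12\|\bar w\|^2+\eta\ip{\hat g}{\bar w}+\tfrac12\eta^2W,\\
\ip{\hat g}{w_t}&\le\ip{\hat g}{\bar w}+\eta W,\\
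-\ip{\bar p}{w_t}&\le-\ip{\bar p}{\bar w}-\eta\ip{Q(\bar w)\bar p}{\hat g}+C\eta^2W .
\end{align*}
The first two follow from \eqref{eq:harmless}. For the third, apply Lemma \ref{lem:third} to $\ip{Q(w(s))\bar p}{\hat g}$, using $\|\dot w\|\le\eta\Lambda\|\hat g\|_\op$ and $\|\bar p\|_\op\log N\le1$. Adding Lemma \ref{lem:kinetic} with $s=a-\eta$, and using $\eta\le a$, we get
\begin{equation}\label{eq:kick}
\E_t\Phi_t\le\bar\Phi_t-(a-\eta)\ip gu+a\ip g{\bar w}+\eta\|g\|\bar R/\ell+C_1\Theta a^2\|g\|^2
\end{equation}
for an absolute constant $C_1\ge1$. The derivation used the stepsizes only through bounds valid for every $C_1\ge1$, so this choice is not circular.

\emph{The objective.} Smoothness gives $\E_tf(x_t)\le f(y_t)-\eta\|g\|^2/2$. Also $\Log_{y_t}x_{t-1}=-\tau u$. So \eqref{eq:convex} gives
\[
A_t\E_t[f(x_t)-f^*]\le A_{t-1}[f(x_{t-1})-f^*]+(a-\eta)\ip gu-a\ip g{\bar w}-\tfrac12A_t\eta\|g\|^2 .
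\]
The stepsizes satisfy $C_1\Theta a^2\le A_t\eta/4$. Moreover,
\[
\eta\|g\|\bar R/\ell-A_t\eta\|g\|^2/4\le\eta\bar R^2/(\ell^2A_t)\le\theta\bar R^2/\ell .
\]
Let $\mathcal V_t=A_t(f(x_t)-f^*)+\Phi_t+\bar R^2/\ell$. Adding \eqref{eq:drift} and \eqref{eq:kick} to the bound on the objective proves
\begin{equation}\label{eq:lyapunov}
\E_t\mathcal V_t\le\mathcal V_{t-1}+2\theta_t\bar R^2/\ell\qquad\text{whenever }\|w_{t-1}\|\le\bar R/2 .
\end{equation}

\emph{Confinement.} Let $\sigma$ be the first $t$ with $\|w_t\|>\bar R/2$. For $t\le\sigma$ we have $\|w_t\|\le\bar R$. Taking $u=w_t$ in the definition of $K$ and using \eqref{eq:psi} shows that
\[
\mathcal V_t\ge A_t(f(x_t)-f^*)+\tfrac12\|w_t\|^2\ge0 .
\]
Now $\mathcal V_0\le R^2+\bar R^2/\ell$ and $\sum_{t\le T}\theta_t\le2\log(A_T/A_0)\le2\ell/250$. By \eqref{eq:lyapunov},
\[
\E\mathcal V_{\min(T,\sigma)}\le\left(\tfrac1{100}+\tfrac1{250}+\tfrac4{250}\right)\bar R^2<\bar R^2/32 .
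\]
Markov's inequality gives $\mathcal V_{\min(T,\sigma)}\le\bar R^2/8$ with probability at least $3/4$. On that event $\sigma>T$, and $f(x_T)-f^*\le\bar R^2/(8A_T)\le\epsilon$.

Finally, each iteration either multiplies $A_{t-1}$ by $1+1/(4C_1\Theta)$ or increases its square root by at least $c/\sqrt{\Theta S}$. Hence $T\le C(\Theta\ell+\bar R\sqrt{\Theta S/\epsilon})$, as claimed.
\end{proof}

\subsection{Separation from Full-Gradient Methods}

A \emph{full-gradient method} is any algorithm, possibly randomized, that obtains $f(x)$ and all of $\nabla f(x)$ at each point it queries.

\begin{theorem}\label{thm:separation}
There is an absolute $c_2>0$ with the following property. Let $M=\PD_N$, $R\ge\sqrt N$ and $\epsilon=c_2LR$. Consider finding an $\epsilon$-minimizer of each $f\in\cF(R,L)$ with probability at least $3/4$.
\begin{enumerate}
\item Every full-gradient method needs at least $cR/\log(2R)$ gradients, that is, at least $cN^2R/\log(2R)$ partial derivatives.
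\item Algorithm \ref{alg:general} needs at most $CN^{7/4}R$ queries, and Algorithm \ref{alg:pd} at most $CN^{7/4}R\log^2(NR)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
The second part follows from Theorems \ref{thm:general} and \ref{thm:pd} and Markov's inequality, since $\bar n\asymp N^{3/2}R$.

For the first part, recall that $\PD_2$ is the Riemannian product of a line and $\Sigma=\{Y:\det Y=1\}$, which is a rescaled hyperbolic plane. By Theorem \ref{thm:lower}, reaching accuracy $cLR$ on $\Sigma$ takes $cR/\log(2R)$ gradients. The hard functions $\varphi$ are smooth, g-convex, $L$-smooth and $G$-Lipschitz with $G=CL$, and have a minimizer $Y^*$ within distance $R$ of $I$. We extend each of them to $\PD_N$.

Let $[X]$ be the leading $2\times2$ block of $X$, let $\Pi(X)=[X]/\sqrt{\det[X]}$, and define
\[
f(X)=\varphi(\Pi(X))+G\log\det[X]+G\log\det[X^{-1}].
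\]
The Schur complement formula gives $[X^{-1}]\succeq[X]^{-1}$. So $f\ge\varphi\circ\Pi$, with equality on block diagonal matrices. Therefore $Y^*\oplus I\in B(I,R)$ minimizes $f$, and $f(X)-f^*\ge\varphi(\Pi(X))-\min\varphi$.

We check convexity and smoothness. Along a unit speed geodesic $X(s)$, the block $[X(s)]$ is congruent, by a fixed matrix, to $Y(s)=W^\top e^{sV}W$ with $W^\top W=I_2$ and $\|V\|=1$. At $s=0$, this curve in $\PD_2$ has speed at most $1$ and covariant acceleration
\[
U=\ddot Y-\dot Y^2=W^\top V(I-WW^\top)VW\succeq0,\qquad\|U\|\le\Tr U\le1 .
\]
The second derivative of the first two terms of $f$ is therefore a Hessian term in $[0,L]$, plus a term in $[G\Tr U-G\|U\|,\,G\Tr U+G\|U\|]\subset[0,2G]$. Inversion is an isometry, so the third term has second derivative in $[0,G]$. Thus $f\in\cF(R,CL)$.

The value and gradient of $f$ at $X$ can be computed from those of $\varphi$ at $\Pi(X)$. So a full-gradient method on $\PD_N$ gives one on $\Sigma$ with the same number of gradients. Rescaling $L$ completes the proof.
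\end{proof}

For $R=\sqrt N$, Theorem \ref{thm:general} gives the Euclidean rate \eqref{eq:euclid} on $\PD_N$ with no curvature penalty. On the same ball, at accuracy $\epsilon=c_2LR$, full-gradient methods need $\widetilde\Omega(LR^2/\epsilon)$ iterations, which is the unaccelerated rate.

\section{Conclusion}

Randomized tangent subspace descent can be accelerated on every Hadamard manifold, with the entropy of the search region playing the role that dimension plays in Euclidean space. On hyperbolic space and on positive definite matrices, the resulting coefficient of $1/T^2$ is optimal up to logarithms. On the latter, the rate is attained in polynomial time and is beyond the reach of full-gradient methods.

Two questions are left open. First, our lower bound meets the upper bound at $T\approx\bar n$, and it would be useful to know over what range of larger $T$ the rate remains tight. Second, our gains are in oracle cost. Algorithm \ref{alg:pd} performs dense linear algebra for each query, and Algorithm \ref{alg:general} is not polynomial-time. We do not know whether the same rates can be had with the sparse updates that make TSD attractive in practice.

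\appendix
\section{Auxiliary Results}\label{sec:aux}

An exact real answer can carry unlimited information. The first lemma shows that a small random perturbation of the objective prevents this.

\begin{lemma}\label{lem:hide}
Let $M$ have sectional curvature in $[-1,0]$, let $r\ge1$, and let $p\ge\max(n,r)$. Let $(\varrho_z)_{z\in Z}$ be finitely many smooth functions whose covariant derivatives of orders $0$ to $3$ are bounded by $p$ on $B(o,r+1)$. Let $\mathbf z$ be uniform on $Z$. There is a random smooth function $F$ with the following properties.
\begin{enumerate}
\item With probability at least $7/8$, $\|F-\varrho_{\mathbf z}\|_{C^2(B(o,r))}\le1/p$.
\item For any adaptive randomized procedure making $T\le p$ queries to $F$ in $B(o,r)$, the mutual information between $\mathbf z$ and its transcript and coins is at most $CT\log p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
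\emph{A sparse partition of unity.} Let $\delta=p^{-k}$, for a large absolute constant $k$. Let $\mathcal Y$ be a maximal $(\delta/n)$-separated subset of $B(o,r)$, and let $m=\lceil\log(4|\mathcal Y|)\rceil$. Balls of radius $s$ have volume between $\omega_ns^n$ and $\omega_ns^ne^{ns}$, so $m\le Ckp^2$.

Consider a Poisson process on $M$ of intensity $m/(\omega_n\delta^n)$. For $y\in\mathcal Y$, the ball $B(y,\delta)$ is empty with probability at most $e^{-m}$. The number of points in $B(y,(1+3/n)\delta)$ has mean at most $e^4m$. By Chernoff's bound, it exceeds $100m$ with probability at most $e^{-m}$. A union bound gives a realization that avoids both events for every $y$.

Let $x_1,x_2,\dots$ be its points within $\delta$ of $\mathcal Y$; there are at most $100m|\mathcal Y|$. Every $x\in B(o,r)$ is within $(1+1/n)\delta$ of some $x_j$, and within $(1+2/n)\delta$ of at most $100m$ of them. Choose radial cutoffs $\chi_j$ equal to $1$ on $B(x_j,(1+1/n)\delta)$ and supported in $B(x_j,(1+2/n)\delta)$. By Hessian comparison we can arrange $\|\nabla^i\chi_j\|\le(Cn/\delta)^i$ for $i\le2$. On $B(o,r)$, the functions $\varpi_j=\chi_j\prod_{i<j}(1-\chi_i)$ sum to $1$ and satisfy $\|\nabla^i\varpi_j\|\le(Cmn/\delta)^i$ for $i\le2$.

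\emph{Local coordinates for the family.} The $2$-jets of the functions $\varrho_z$ at $x_j$ span a space of dimension at most $Cn^2$. Among them choose a basis of maximal volume, belonging to functions $\varrho_{ja}$. By Cramer's rule, for each $z$ there are coefficients $|c_{ja}(z)|\le1$ such that $\varrho_z-\sum_ac_{ja}(z)\varrho_{ja}$ has zero $2$-jet at $x_j$. On the support of $\varpi_j$, the $i$-th derivative of this difference is at most $Cp^3\delta^{3-i}$. Consequently,
\[
\Big\|\varrho_z-\sum_{j,a}c_{ja}(z)\varpi_j\varrho_{ja}\Big\|_{C^2(B(o,r))}\le Cm^3n^2p^3\delta\le\frac1{2p}
\]
once $k$ is large enough. Fix such a $k$, and define
\[
F=\sum_{j,a}\theta_{ja}\varpi_j\varrho_{ja},\qquad\theta=c(\mathbf z)+\sigma\mathbf g,
\]
where $\mathbf g$ is an independent standard Gaussian vector. It has at most $e^{Cp^2}$ entries, so $\|\mathbf g\|_\infty\le Cp$ with probability at least $7/8$. At each point of $B(o,r)$, at most $s=Cmn^2$ terms of the sum contribute, and each $\varpi_j\varrho_{ja}$ has $C^2$ norm at most $p^C$. The first property therefore holds with $\sigma=p^{-C}$, for a sufficiently large $C$.

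\emph{Information.} Condition on the coins of the procedure. Each query returns two linear functionals of $\theta$, each involving at most $s$ coordinates. Orthonormalize these functionals in the order in which they are asked, discarding dependent ones. The transcript is determined by at most $2T$ observations $\ip{e_i}\theta$. Here each unit vector $e_i$ is a function of the earlier observations, is orthogonal to the earlier vectors, and has at most $2Ts$ nonzero entries.

Given $\mathbf z$ and the earlier observations, $\ip{e_i}\theta$ is Gaussian with variance $\sigma^2$ and mean $\ip{e_i}{c(\mathbf z)}$. The square of this mean is at most $2Ts$. By the capacity bound for the Gaussian channel, each observation adds at most $\frac12\log(1+2Ts/\sigma^2)\le C\log p$ information about $\mathbf z$. The chain rule gives the second property.
\end{proof}

\begin{lemma}\label{lem:third}
Let $w(s)$ be a smooth curve of symmetric $N\times N$ matrices. For all symmetric $p$ and $V$,
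\[
\Big|\frac d{ds}\ip{Q(w(s))p}V\Big|\le C\log N\,\|p\|_\op\|\dot w\|\|V\| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:third}]
The operator $Q(w)$ is $\phi$ applied to the self-adjoint map $U\mapsto wU-Uw$. Work in an eigenbasis of $w$ with $w_1\le\dots\le w_N$, and write $\phi[\cdot,\cdot]$ for the divided difference. By the Daleckii--Krein formula and evenness of $\phi$, the derivative equals
\[
2\sum_i\sum_{j,k}\dot w_{ij}\,m^i_{jk}\,p_{jk}\,V_{ik},\qquad m^i_{jk}=\phi[w_i-w_k,\,w_j-w_k].
\]
By Cauchy--Schwarz over $i$, it suffices to show that the entrywise product $m^i\circ p$ has operator norm at most $C\log N\,\|p\|_\op$.

Since $\phi$ is convex and $\frac12$-Lipschitz, $m^i_{jk}$ lies in $[-\frac12,\frac12]$ and is nondecreasing in $j$. So the matrix $(m^i_{jk}+\frac12)$ is an average of zero-one patterns of the form $\mathbf 1[j\ge j(k)]$. Pad $p$ with zeros so that its size is a power of two. Each final interval $\{j\ge j(k)\}$ is a disjoint union of dyadic intervals of distinct lengths. For a fixed length, these intervals form a pattern of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Entrywise multiplication by such a pattern does not increase the operator norm. There are at most $2+\log_2N$ lengths, which proves the claim.
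\end{proof}

\end{document}
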